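# ON LOCAL TRUNCATION OF TRIGONOMETRIC SERIES ESTIMATES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

Edge effects hold the mean integrated square error of the Fourier series estimate of a smooth density with unequal end values to the order $n^{-1/2}$. We show that the order becomes $n^{-4/5}$, uniformly over aperiodic Sobolev balls of order two, if the series is stopped at $x$ by an arithmetic rule depending only on $x$ and $n$. Under smoothness and nondegeneracy conditions we find the dominant term of the least error attainable by nonrandom local truncation of the Fourier, cosine and sine series. Its constant is an average over random lattices. For the Fourier series, the best worst-case rate at a single point $x$ depends on the continued fraction of $x/2\pi$.

*AMS subject classifications.* Primary 62G07; secondary 11J83, 37A17.

*Key words and phrases.* Density estimate; Diophantine approximation; Dirichlet kernel; edge effect; random lattice.

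**1. Introduction.** Hall (1981), correcting a claim of Walter and Blum (1979), showed that the ends of the support govern the mean integrated square error (MISE) of a trigonometric series estimate. Suppose a smooth density fails the first boundary condition of the series. Then no number of terms $m$ gives a MISE of smaller order than $n^{-1/2}$ for the Fourier and sine series, or $n^{-3/4}$ for the cosine series. With a different $m$ he obtained the respective bounds $O(n^{-2/3})$ and $O(n^{-4/5})$ for the mean square error (MSE) at an interior point. We ask how well the same estimates can perform when each $x$ has its own truncation point $m(x)$.

One might expect to recover Hall's pointwise rates and no more. However, the bias oscillates with $m$. For the Fourier series its leading term is proportional to $m^{-1}\sin(m+\frac12)x$, which is small when $x/2\pi$ is near a fraction with denominator $2m+1$. The best $m$ therefore solves a problem of Diophantine approximation. The least MISE has the following exact orders, for example when $f$ is positive and analytic on the closed interval and fails the first boundary condition.

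| Estimate | Constant $m$ (Hall) | Best nonrandom $m(x)$ |
|---|---|---|
| Fourier | $n^{-1/2}$ | $n^{-4/5}$ |
| Sine | $n^{-1/2}$ | $n^{-4/5}$ |
| Cosine | $n^{-3/4}$ | $n^{-6/7}$ |
| Fejér | $n^{-1/2}$ | $n^{-2/3}$ |

Section 2 gives rules which attain the first three rates uniformly over Sobolev balls of orders two, two and three, with no boundary conditions. These are the minimax rates for those balls (Bretagnolle and Huber (1979)). The Fourier rule uses neither $f$ nor the data, and the other two use a pilot sample. Section 3 finds the dominant term of the least MISE. Section 4 treats the MSE at a point, and Section 5 the Fejér estimate. Our lower bounds do not cover truncation points chosen from the observations that supply the coefficients.

The known remedies for edge effects alter the estimate, by adding polynomials (Eubank and Speckman (1990), in regression) or by filtering or reprojecting the series (Gottlieb and Shu (1997)). For very smooth functions they can do better still. Our concern is with the unaltered partial sums.

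The closest earlier idea is that of choosing a kernel bandwidth at a zero of the bias (Hazelton (1998), Sain and Scott (2002)). There the parameter is continuous and the zero depends on $f$, and in general the ideal local bandwidth cannot be imitated (Devroye and Lugosi (2000)). Here the parameter is an integer, which limits the gain, and the zeros of the leading term depend on at most two boundary values. Our rule is a variant of the smallest denominator problem of Chen and Haynes (2023) and Marklof (2024), and the passage to random lattices follows Elkies and McMullen (2004) and Marklof and Strömbergsson (2010). Continued fractions also govern the rates in boxcar deconvolution (Johnstone and Raimondo (2004)).

**2. Fourier series estimators.** Let $X_1,\dots,X_n$ be independent with density $f$ on $I$, where $I=(-\pi,\pi)$ for the Fourier series and $I=(0,\pi)$ for the cosine and sine series. For $m\ge0$ put
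$$M=m+\tfrac12,\qquad L=(-1)^mM,\qquad D_m(u)=\frac{\sin Mu}{2\pi\sin(u/2)}.$$
As $m$ varies, $L$ runs once through $\frac12+2\mathbb Z$. The estimate is $\hat f_n(x;m)=n^{-1}\sum_j K_m(x,X_j)$, where $K_m(x,y)$ is $D_m(x-y)$, $D_m(x-y)+D_m(x+y)$ or $D_m(x-y)-D_m(x+y)$, respectively. Write
$$b(x;m)=f(x)-E\hat f_n(x;m),\qquad \mathrm{MSE}(x;m)=E[\hat f_n(x;m)-f(x)]^2 .$$
Let $d=d(x)$ be the distance from $x$ to the ends of $I$, and $\|t\|$ the distance from $t$ to the nearest integer. The letters $c,C$ denote positive constants.

Since $\pi D_m^2/M$ is a Fejér kernel, a bounded continuous $f$ satisfies
$$n\operatorname{Var}\hat f_n(x;m)\le CM\sup f,\qquad n\operatorname{Var}\hat f_n(x;m)=Mf(x)/\pi+o(M),\tag{1}$$
the latter uniformly on compact subsets of $I$.

The mean of the estimate is the $m$th Fourier sum of $F$, the $2\pi$-periodic extension of $f$, taken even for the cosine series and odd for the sine series. The *edges* $\omega$ are $\pi$ for the Fourier series, and $0$ and $\pi$ otherwise. Put $J_l(\omega)=F^{(l)}(\omega-)-F^{(l)}(\omega+)$. Hall's boundary conditions read
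$$J_l(\omega)=0\quad\text{for all } l<k \text{ and all edges }\omega.\tag{$C_k$}$$
We take $k$ odd for the cosine series and even for the sine series. For these two series,
$$J_k(\pi)=2f^{(k)}(\pi-),\qquad J_k(0)=-2f^{(k)}(0+),\qquad J_{k+1}(\omega)=0.$$
The condition is empty if $k=0$, or if $k=1$ for the cosine series.

Let $\mathcal W_k$ be the class of densities satisfying $(C_k)$, with $f^{(k+1)}$ absolutely continuous and $\int_I(f^{(k+2)})^2\le\kappa$, where $\kappa>0$ is fixed. Because $\int|f|=1$, the functions $f,\dots,f^{(k+1)}$ are uniformly bounded on this class. Define
$$A_\pi(x)=\frac{J_k(\pi)}{2\pi\cos(x/2)},\qquad A_0(x)=\frac{J_k(0)}{2\pi\sin(x/2)},$$
with $A_0=0$ for the Fourier series. Write $A_\pi+iA_0=\rho e^{i\theta}$ with $\rho\ge0$ and $\theta$ continuous, and call $\phi(x)=\theta(x)+k\pi/2$ the *phase*. With $\chi=(-1)^m(Mx-k\pi/2)$, the leading term of the bias will be
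$$\bar b(x;m)=M^{-k-1}(A_\pi\sin\chi-A_0\cos\chi)=\pm\rho M^{-k-1}\sin(Lx-\phi).\tag{2}$$

LEMMA 1. (i) *If $f\in\mathcal W_k$, then for all $m\ge0$ and $x\in I$,*
$$|b|\le CM^{-k},\qquad |b-\bar b|\le CM^{-k-2}\{d^{-2}+g(x)\},\tag{3}$$
*where $g$ does not depend on $m$, $\int g^2\le C$, and $C$ depends only on $k$ and $\kappa$.*

(ii) *If $f$ satisfies $(C_k)$ and has $k+3$ absolutely integrable derivatives, then (3) holds with $g=0$ and with $C$ depending only on $k$ and a bound for $\int|f^{(k+3)}|$. If also some $J_k(\omega)\ne0$, then uniformly on compact subsets of $I$,*
$$b=\pm\rho M^{-k-1}\{[1+O(M^{-1})]\sin(Lx-\phi)+\gamma L^{-1}\cos(Lx-\phi)+o(M^{-1})\},\tag{4}$$
$$\partial b/\partial x=\pm\rho M^{-k}\{\cos(Lx-\phi)+O(M^{-1})\}.\tag{5}$$
*Here $\gamma(x)=\frac{k+1}2\tan\frac x2-J_{k+1}(\pi)/J_k(\pi)$ for the Fourier series, and $\gamma(x)=\frac{k+1}2(\cos^2\theta\tan\frac x2-\sin^2\theta\cot\frac x2)$ otherwise.*

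PROOF. Put $Z_p(u)=\sum_{j>m}j^{-p}e^{iju}$. Integrating the Fourier coefficients by parts $N$ times gives $b=\sum_{l=k}^{N-1}b_l+r_N$, where
$$b_l=\frac1\pi\sum_\omega J_l(\omega)\operatorname{Re}\{i^{l-1}Z_{l+1}(\omega-x)\},\qquad r_N=\frac1\pi\operatorname{Re}\sum_{j>m}\Big(\frac ij\Big)^Ne^{-ijx}\int_{-\pi}^\pi F^{(N)}(y)e^{ijy}\,dy.\tag{6}$$
Writing $j^{-p}$ as a gamma integral and summing a geometric series, we get
$$Z_p(u)=\frac{e^{iMu}}{\Gamma(p)}\int_0^\infty v^{p-1}e^{-Mv}h(v)\,dv,\qquad h(v)=\frac1{2\sinh[(v-iu)/2]}.\tag{7}$$
Let $s=2\sin(u/2)$, so that $|s|\ge 2d/\pi$ when $u=\omega-x$. We have $|h|^{-2}=4\sinh^2(v/2)+s^2$, $(h')^2=h^2/4+h^4$ and $h''=h/4+2h^3$. Hence $|h^{(l)}|\le C|s|^{-l-1}$ for $l\le2$, and Taylor's formula gives
$$Z_p(u)=\frac{e^{iMu}}{sM^p}\Big\{i+\frac{p\cot(u/2)}{2M}\Big\}+O(M^{-p-2}|s|^{-3}).\tag{8}$$
If the second term is omitted the error is $O(M^{-p-1}s^{-2})$, and $Z_p$ itself is $O(M^{-p}|s|^{-1})$. The first term of (8), inserted in $b_k$, gives $\bar b$.

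For (i) take $N=k+2$. Then $|b_k-\bar b|+|b_{k+1}|\le CM^{-k-2}d^{-2}$. Summation by parts gives $|r_{k+2}|\le CM^{-k-2}g(x)$, where
$$g(x)=\sup_l\Big|\sum_{j=1}^le^{-ijx}\int_{-\pi}^\pi F^{(k+2)}(y)e^{ijy}\,dy\Big|.$$
The maximal partial sum operator is bounded on $L^2$ (Carleson (1966), Hunt (1968)), so $\int g^2\le C$. The first bound in (3) follows by summing (6) absolutely, except that for $b_0$ we use the uniform boundedness of $\sum_{j>m}j^{-1}\sin ju$.

For (ii) take $N=k+3$. Absolute summation gives $|b_{k+2}|+|r_{k+3}|\le CM^{-k-2}$, which proves the first assertion. On compact sets $b_{k+2}=O(M^{-k-3})$, and $r_{k+3}=o(M^{-k-2})$ by the Riemann–Lebesgue lemma. Thus (8) gives
$$b=\bar b+M^{-k-1}L^{-1}(B_\pi\cos\chi-B_0\sin\chi)+o(M^{-k-2}),$$
$$B_\pi=\tfrac{k+1}2A_\pi\tan\tfrac x2-\frac{J_{k+1}(\pi)}{2\pi\cos(x/2)},\qquad B_0=\tfrac{k+1}2A_0\cot\tfrac x2 .$$
Expand in the sine and cosine of $\chi-\theta$, which equals $Lx-\phi$ modulo $\pi$. This yields (4), with $\rho\gamma=B_\pi\cos\theta-B_0\sin\theta$. Finally, (7) gives $Z_p'=iMZ_p+O(M^{-p}s^{-2})$, and $\partial r_{k+3}/\partial x=O(M^{-k-1})$. These imply (5). ∎

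The next lemma finds a truncation point at which (2) is small.

LEMMA 2. *Let $Q,\lambda\ge1$, and suppose that*
$$\|2qx/\pi\|>1/(\lambda Q)\quad\text{for all integers } 1\le q<Q/\lambda.\tag{9}$$
*Then for every real $\phi$ there is an even $m$ with $8\lambda Q\le M\le11\lambda Q$ and $|\sin(Mx-\phi)|\le M/Q^2$.*

PROOF. Put $t=2x/\pi$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le\lambda Q$ and $|qt-p|\le1/(\lambda Q)$. By (9), $q\ge Q/\lambda$.

Consider $m=2(\lceil4\lambda Q\rceil+l)$ for $0\le l<q$. All these values lie in the stated range, and $(Mx-\phi)/\pi$ equals $lt$ plus a number not depending on $l$. Now $lt$ is within $1/(\lambda Q)$ of $lp/q$, which runs through all multiples of $1/q$ modulo one. So for some $l$,
$$|\sin(Mx-\phi)|\le\pi\Big(\frac1{2q}+\frac1{\lambda Q}\Big)\le\frac{8\lambda}Q\le\frac M{Q^2}.\qquad∎$$

We now define the rule. Let $n\ge\pi^4$ and put
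$$T=n^{1/(2k+5)},\qquad Q(x)=T\,d(x)^{-4/(2k+5)},\qquad \delta=n^{-1/(2k+1)}.$$
If $d(x)\ge\delta$, let $m_n(x;\phi)$ be the least $m$ such that
$$M\ge Q(x)\quad\text{and}\quad|\sin(Lx-\phi)|\le M/Q(x)^2.\tag{10}$$
It exists because (9) is empty for $\lambda\ge Q$. If $d(x)<\delta$, let $m_n(x;\phi)=\lceil1/\delta\rceil$.

THEOREM 1. *For the Fourier series estimate,*
$$\sup_{f\in\mathcal W_k}\int_{-\pi}^\pi\mathrm{MSE}\big(x;m_n(x;k\pi/2)\big)\,dx=O\big(n^{-(2k+4)/(2k+5)}\big).$$
*In particular the rule with $k=0$ has MISE $O(n^{-4/5})$ uniformly over the densities with $\int(f'')^2\le\kappa$, periodic or not.*

PROOF. We argue for any of the three series, using the true phase $\phi$. For the Fourier series this is $k\pi/2$ modulo $\pi$.

By (1) and (3), the set $d<\delta$ contributes at most $C\delta\{1/(n\delta)+\delta^{2k}\}=O(1/n)$. For $d\ge\delta$, let $\Lambda(x)$ be the least integer $\lambda\ge4$ for which (9) holds with $Q=Q(x)$. Whatever the phase, the rule then has $M\le11\Lambda Q$. We claim that
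$$\int_{U\le d\le2U}\Lambda^{3/2}\,dx\le CU\qquad(U\ge\delta).\tag{11}$$

Put $Q_0=TU^{-4/(2k+5)}$. On this set $Q_0/2\le Q\le Q_0$, and $Q_0U\ge1$. If $\Lambda(x)>\lambda$ for an integer $\lambda\ge4$, there are integers $p$ and $1\le q<Q_0/\lambda$ with
$$|2qd/\pi-p|\le2/(\lambda Q_0)\le U/2 .$$
This forces $1\le p\le2qU$. Each pair $(p,q)$ confines $d$ to an interval of length $2\pi/(q\lambda Q_0)$. Summing over the pairs, the set of such $x$ has measure at most $8\pi U/\lambda^2$, which proves (11).

By (2) and (10), $|\bar b|\le Cd^{-1}Q^{-k-2}$. Also $Q^{-2k-4}d^{-4}=Q/n=T^{-2k-4}d^{-4/(2k+5)}$. Hence (1) and (3) give
$$T^{2k+4}\,\mathrm{MSE}\big(x;m_n(x;\phi)\big)\le C\{\Lambda\,d^{-4/(2k+5)}+g^2\}\qquad(d\ge\delta).\tag{12}$$
Since $4/(2k+5)<1$, summing (11) over $U=\delta,2\delta,4\delta,\dots$ shows that the right side has a bounded integral. ∎

For the cosine and sine series the phase depends on $f$. Let $P$ be a bounded function, zero outside $[0,1]$, with $\int u^lP(u)\,du=0$ for $l<k$ and $\int u^kP(u)\,du=k!$. From a second, independent sample $X_1',\dots,X_n'$ (in practice, half of the data), estimate $f^{(k)}(0+)$ by $T^{k+1}n^{-1}\sum P(TX_j')$, and $f^{(k)}(\pi-)$ similarly. Let $\check\phi$ be the phase computed from these estimates.

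THEOREM 2. *The cosine or sine series estimate truncated at $m_n(x;\check\phi(x))$ has MISE $O(n^{-(2k+4)/(2k+5)})$, uniformly over $\mathcal W_k$. Thus, without boundary conditions, the sine series attains $n^{-4/5}$ when $\int(f'')^2\le\kappa$, and the cosine series attains $n^{-6/7}$ when $\int(f''')^2\le\kappa$.*

PROOF. Each pilot estimate has bias $O(T^{-1})$ and variance $O(T^{2k+1}/n)=O(T^{-4})$. So the sum $\Delta$ of their absolute errors has $E\Delta^2=O(T^{-2})$. Condition on the pilot sample. As $\bar b$ is linear in the jumps, (10) gives
$$|\bar b|\le Cd^{-1}(Q^{-k-2}+\Delta Q^{-k-1}).$$
The preceding proof therefore applies, with the additional term
$$CE\Delta^2\int_I d^{-2}Q^{-2k-2}\,dx\le CT^{-2k-4}\int_I d^{-2+8(k+1)/(2k+5)}\,dx .$$
The last integral is finite. ∎

**3. The least mean integrated square error.** We next show that these rates cannot be improved even when $f$ is known, and identify the constant. Suppose some $J_k(\omega)\ne0$. There are two cases.

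- *Linear phase.* For the Fourier series, and for the other two when one jump is zero or both have the same absolute value, $\phi(x)=\phi_0+\phi_1x$ with $\phi_0\in\frac\pi2\mathbb Z$ and $\phi_1\in\{0,\pm\frac12\}$. Put $w=(\frac14-\frac12\phi_1,-\phi_0/\pi)$, a point of $\frac14\mathbb Z^2$.
- *Nonlinear phase.* Otherwise $\tan\theta$ is a multiple of $\cot(x/2)$ by a constant other than $0,\pm1$, so $\phi$ is analytic and not linear. Let $w$ be uniform on the unit square.

Let $\Gamma(4)$ be the group of matrices in $SL_2(\mathbb Z)$ congruent to the identity modulo 4. Let $G$ be independent of $w$, with the normalized Haar distribution on a fundamental domain for $\Gamma(4)\backslash SL_2(\mathbb R)$. The random affine lattice $\mathcal L=\sqrt{2\pi}\,(\mathbb Z^2+w)G$ has a law invariant under $SL_2(\mathbb R)$. Define
$$\Phi(\gamma)=E\inf\{|a|+a^{-2k-2}(y+\gamma/a)^2:\ (a,y)\in\mathcal L,\ a\ne0\}.$$
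We have no closed form for $\Phi$.

THEOREM 3. *For any of the three series, suppose $f$ is positive on $I$, has $k+3$ absolutely integrable derivatives, satisfies $(C_k)$, and has some $J_k(\omega)\ne0$. Suppose that no $b(\cdot\,;m)$ vanishes on a set of positive measure. Then*
$$n^{(2k+4)/(2k+5)}\int_I\min_m\mathrm{MSE}(x;m)\,dx\ \to\ \int_I\Big\{\frac{f(x)}\pi\Big\}^{(2k+4)/(2k+5)}\rho(x)^{2/(2k+5)}\,\Phi(\gamma(x))\,dx,$$
*and the limit is positive and finite.*

The last hypothesis excludes sets on which a fixed $m$ gives an unbiased estimate. It holds automatically if $f$ is analytic in $I$, since otherwise $F$ would be a trigonometric polynomial and would have no jumps.

The candidates for the truncation point at $x$ are described by
$$\mathcal L_n(x)=\{(L/T,\ T[Lx-\phi(x)+p\pi]):\ L\in\tfrac12+2\mathbb Z,\ p\in\mathbb Z\}.$$

LEMMA 3. *If $x$ is uniform on a compact interval $K\subset I$, then $(x,\mathcal L_n(x))$ converges in law to $(x,\mathcal L)$, with $\mathcal L$ independent of $x$.*

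PROOF. It suffices to show that $\mathcal L_n(x)$ converges in law to $\mathcal L$ for every such $K$. Put $t=2x/\pi$ and divide the two coordinates by $2$ and $\pi$. By invariance, the required limit becomes $(\mathbb Z^2+w)G$. Translations of size $O(1/T)$ may be ignored.

In the linear case the lattice is then $(\mathbb Z^2+w)G_T(t)$, where
$$G_T(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix}\begin{pmatrix}1/T&0\\0&T\end{pmatrix}.$$
For $t$ uniform on any interval, the law of $G_T(t)$ in $\Gamma(4)\backslash SL_2(\mathbb R)$ tends to Haar measure as $T\to\infty$. This is the equidistribution of expanding horocycles; see Marklof and Strömbergsson (2010, Section 5).

In the nonlinear case the lattice is
$$\{(j/T,\ T[jt+\eta(t)+p]):\ j,p\in\mathbb Z\},\qquad \eta(t)=t/4-\phi(\pi t/2)/\pi.\tag{13}$$
We use Theorem 2.2 of Elkies and McMullen (2004) in the following form. Let $\eta$ be smooth with an integer period, and agree with no linear function with rational coefficients on a set of positive measure. Then for $t$ uniform over a period, the law of the lattice in (13) tends to Haar measure on affine lattices of covolume one. That measure is the law of $(\mathbb Z^2+w)G$.

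Extend our $\eta$ from the given interval to a smooth function of period 2. Add a multiple of a smooth function of period 2 that vanishes exactly on that interval and its translates. All but countably many multiples give an extension meeting the hypothesis.

Consequently the laws obtained from the given interval are tight, and each limit point is bounded by a multiple of Haar measure. Each limit point is also invariant under the shears $(a,y)\mapsto(a,y+\sigma a)$. Indeed such a shear has the same effect as replacing $t$ by $t+\sigma/T^2$, up to a translation of size $O(1/T)$. The shears are ergodic for Haar measure, so every limit point is Haar measure. ∎

PROOF OF THEOREM 3. Put $W_n(x)=T^{2k+4}\min_m\mathrm{MSE}(x;m)$, and
$$H(x;a,y)=f(x)|a|/\pi+\rho(x)^2a^{-2k-2}\{y+\gamma(x)/a\}^2,\qquad W(x)=\inf_{(a,y)\in\mathcal L}H(x;a,y),$$
with $H=\infty$ at $a=0$. Fix a compact interval $K\subset I$ and $z>0$.

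*Small truncation points.* We first show that for $\sigma>0$,
$$\limsup_{n\to\infty}\ \operatorname{meas}\{x\in K:\ |b(x;m)|\le z^{1/2}T^{-k-2}\text{ for some }M\le\sigma T\}\le Cz^{1/2}\sigma^{k+2},\tag{14}$$
where $C$ does not depend on $z$ or $\sigma$.

For $m$ exceeding some $m_0$, the part of $K$ where $|\sin(Lx-\phi)|\le\frac12$ consists of at most $CM$ intervals. On each of them $|\partial b/\partial x|\ge cM^{-k}$, by (5). On the rest of $K$, (4) gives $|b|\ge cM^{-k-1}\ge c(\sigma T)^{-k-1}$, which exceeds the threshold for large $n$. So this $m$ contributes measure at most $Cz^{1/2}M^{k+1}T^{-k-2}$. Each $m\le m_0$ contributes $o(1)$, by the last hypothesis of the theorem. Summation gives (14).

*Convergence on $K$.* For $\varepsilon>0$ introduce the penalty $p_\varepsilon(a)=z\max(2-|a|/\varepsilon,0)$, and set
$$W_{n,\varepsilon}(x)=z\wedge\min_m\{T^{2k+4}\mathrm{MSE}(x;m)+p_\varepsilon(L/T)\},$$
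$$V_\varepsilon(x,\mathcal L)=z\wedge\inf_{(a,y)\in\mathcal L}\{H(x;a,y)+p_\varepsilon(a)\}.$$
The function $z\wedge(H+p_\varepsilon)$ is continuous on $K\times\mathbb R^2$ and equals $z$ outside a compact set. Hence $V_\varepsilon$ is a bounded continuous function of the point and the lattice.

By (1) and (4), the only $m$ that matter in $W_{n,\varepsilon}$ have $\varepsilon T\le M\le CT$ and $T|\sin(Lx-\phi)|\le C$, with $C$ now depending on $z$ and $\varepsilon$. They correspond to points $(a,y)\in\mathcal L_n(x)$ lying in a fixed compact subset of $\{a\ne0\}$. On any such subset, (1) and (4) give $T^{2k+4}\mathrm{MSE}(x;m)=H(x;a,y)+o(1)$ uniformly. So $W_{n,\varepsilon}(x)-V_\varepsilon(x,\mathcal L_n(x))\to0$ uniformly on $K$, and Lemma 3 yields
$$\int_KW_{n,\varepsilon}\,dx\to\int_KEV_\varepsilon(x,\mathcal L)\,dx .$$
The functions $W_{n,\varepsilon}$ and $z\wedge W_n$ differ only on the set in (14) with $\sigma=2\varepsilon$. Also $V_\varepsilon\downarrow z\wedge W$ as $\varepsilon\downarrow0$. Therefore
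$$\int_Kz\wedge W_n\,dx\to\int_KE(z\wedge W)\,dx.\tag{15}$$

*Removal of the restrictions.* By Lemma 1(ii) we may take $g=0$ in (12), so $W_n\le C\Lambda d^{-4/(2k+5)}$ for $d\ge\delta$. The set $d<\delta$ contributes $O(1/T)$ to $\int W_n$. By (11), $\int_KW_n^{3/2}$ is bounded, and
$$\limsup_n\int_{d\le U}W_n\,dx\le CU^{(2k+1)/(2k+5)} .$$
We may thus let $z\to\infty$ and $K\uparrow I$ in (15), to obtain $\int_IW_n\to\int_IEW<\infty$.

If $W_n(x)\le z$ with $x\in K$ and $n$ large, then (1) forces the best $m$ to satisfy $M\le CzT$. By (14), such $x$ fill less than half of $K$ when $z$ is small. Hence the limit is positive.

Finally, the law of $\mathcal L$ is invariant under $(a,y)\mapsto(\lambda a,y/\lambda)$. Taking $\lambda^{2k+5}=\pi\rho^2/f$ shows that $EW(x)$ is the stated integrand. ∎

**4. The mean square error at a point.** Consider the Fourier series with no periodicity assumption. Let $\mathcal B$ be the class of densities on $(-\pi,\pi)$ with $f''$ absolutely continuous and $\int|f'''|\le\kappa$. For fixed $|x|<\pi$ put $\xi=x/2\pi$ and
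$$R_n(x)=\min_m\sup_{f\in\mathcal B}\mathrm{MSE}(x;m),\qquad \alpha(x)=\liminf_{n\to\infty}\frac{\log\{1/R_n(x)\}}{\log n}.$$
The irrationality exponent of an irrational $\xi$ is the supremum $\nu\in[2,\infty]$ of those $\mu$ for which $|\xi-p/q|<q^{-\mu}$ has infinitely many solutions.

THEOREM 4. (i) *If $\xi$ is rational with even denominator in lowest terms, then $R_n(x)\asymp n^{-2/3}$. At every other point $R_n(x)=o(n^{-2/3})$.*

(ii) *At every point $\liminf n^{4/5}R_n(x)>0$. Moreover $R_n(x)=O(n^{-4/5})$ if and only if $\xi$ is rational with odd denominator, or is irrational with bounded partial quotients.*

(iii) *If $\xi$ is irrational with exponent $\nu$, then $\alpha(x)=2\nu/(3\nu-1)$, read as $2/3$ when $\nu=\infty$. Thus $\alpha(x)=4/5$ almost everywhere, and for $2/3\le\alpha\le4/5$ the set $\{x:\alpha(x)=\alpha\}$ has Hausdorff dimension $6-4/\alpha$.*

PROOF. Constants may depend on $x$. With $q=2M$ we have $|\sin Mx|\asymp\|q\xi\|$. We first show that
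$$R_n(x)\asymp\Psi_n\equiv\min_{q\ge1\text{ odd}}\{q/n+q^{-2}\|q\xi\|^2+q^{-4}\}.\tag{16}$$
The upper bound follows from (1), (2) and Lemma 1(ii) with $k=0$.

For the lower bound take the two densities $(2\pi)^{-1}+c\{y\pm(y^2-\pi^2/3)\}$ in $\mathcal B$, with $c$ small. They have the same $\rho$ and different $\gamma$. By (4), for large $m$ one of them has $|b|\ge c'(M^{-1}|\sin Mx|+M^{-2})$, and by (1) both have variance at least $c'M/n$. For each of the finitely many remaining $m$, the density $(2\pi)^{-1}+c\cos[(m+1)(y-x)]$ lies in $\mathcal B$ for small $c$ and has bias $c$ at $x$. This proves (16), and with it the first assertion of (ii).

Suppose $\xi$ is rational. If its denominator is even, $\|q\xi\|$ is bounded away from zero for odd $q$, so $\Psi_n\asymp n^{-2/3}$. If its denominator is odd, an odd multiple of it of order $n^{1/5}$ gives $\Psi_n=O(n^{-4/5})$.

Now let $\xi$ be irrational. Whenever (9) holds, Lemma 2 gives
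$$\Psi_n\le C(\lambda Q/n+Q^{-4}).$$
For fixed $N$, (9) holds with $\lambda=Q/N$ once $Q$ is large. Taking $Q^6=Nn$ gives $\Psi_n\le C(Nn)^{-2/3}$ for large $n$, which completes (i).

Next suppose $\|q\xi\|\ge cq^{1-\mu}$ for all $q\ge1$. This is so for every $\mu>\nu$, and for $\mu=2$ if the partial quotients are bounded. Since $2x/\pi=4\xi$, (9) holds with $\lambda=CQ^{1-2/\mu}$. Taking $Q=n^{\mu/(6\mu-2)}$ gives
$$\Psi_n=O(n^{-2\mu/(3\mu-1)}).\tag{17}$$

For the converse let $p_j/q_j$ be the convergents of $\xi$, so that
$$1/(2q_jq_{j+1})<|\xi-p_j/q_j|<1/(q_jq_{j+1}).$$
Any other fraction $p/q$ with $q\le q_{j+1}/2$ is at least $2/(q_jq_{j+1})$ from $p_j/q_j$. Hence $\|q\xi\|/q\ge1/(2q_jq_{j+1})$ for all $q\le q_{j+1}/2$. For larger $q$ use the term $q/n$ in (16). At $n=q_j^2q_{j+1}^3$ we obtain
$$\Psi_n\ge\tfrac14(q_jq_{j+1})^{-2}=\tfrac14n^{-4/5}(q_{j+1}/q_j)^{2/5}.\tag{18}$$
Together with (17), this proves (ii). Since $\nu=1+\limsup(\log q_{j+1}/\log q_j)$, (17) and (18) also give the formula for $\alpha(x)$.

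Almost every number has exponent 2, and the numbers in an interval with exponent exactly $\nu$ form a set of dimension $2/\nu$ (Jarník (1931), Güting (1963)). This proves the rest of (iii). ∎

**5. Cesàro means.** Let $\hat f_n^*(x;m)=(m+1)^{-1}\sum_{j=0}^m\hat f_n(x;j)$ be the Fejér estimate on $(-\pi,\pi)$, and put $b^*(x;m)=f(x)-E\hat f_n^*(x;m)$. When $f(\pi-)\ne f(-\pi+)$, Hall's Theorems 1 and 3 show that its least MISE over constant $m$ is asymptotically $(2/3)^{1/2}$ times that of the Fourier estimate. Local truncation reverses the comparison by a power of $n$, because averaging removes the oscillation from the leading term of the bias.

THEOREM 5. *Suppose $f$ is positive on $(-\pi,\pi)$, has three absolutely integrable derivatives, and $f(\pi-)\ne f(-\pi+)$. Suppose that no $b^*(\cdot\,;m)$ vanishes on a set of positive measure. Then $\tau(x)=\sum_{m\ge0}b(x;m)$ converges, and*
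$$n^{2/3}\int_{-\pi}^\pi\min_mE[\hat f_n^*(x;m)-f(x)]^2\,dx\to3\int_{-\pi}^\pi\{f(x)|\tau(x)|/6\pi\}^{2/3}\,dx\in(0,\infty).$$

PROOF. Use (6) with $k=0$ and $N=3$. The remainders are $O(M^{-2})$ and so are summable. The sum of (7) over the truncation points $0,\dots,m$ is
$$\Gamma(p)^{-1}\int_0^\infty v^{p-1}\{1-e^{-(m+1)(v-iu)}\}h(v)^2\,dv .$$
It converges as $m\to\infty$. It is bounded by $C/|s|$ for $p=1$, and by $C\log(4/|s|)$ for $p=2,3$. Hence $(m+1)b^*(x;m)\to\tau(x)$ and $(m+1)|b^*|\le C/d$. Since $\int_0^\infty h^2\,dv=\frac12\{i\cot(u/2)-1\}$, we have
$$\tau(x)=J_0(\pi)\tan(x/2)/2\pi+O(\log(2\pi/d)),$$
which is nonzero near the ends.

The variance is at most $C(m+1)/n$, and equals $mf(x)/3\pi n+o(m/n)$ as $m\to\infty$. At almost every $x$ no $b^*(x;m)$ is zero, so the best $m$ tends to infinity. Minimizing $mf/3\pi n+\tau^2/m^2$ then gives the pointwise limit. Taking $m$ of order $(n/d^2)^{1/3}$ bounds the normalized integrand by $Cd^{-2/3}$, and dominated convergence completes the proof. ∎
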